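# ORDER-FREE APPROXIMATION TO BAYES RISK

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The goal which Hannan [7] set for repeated play, N times the Bayes risk against the empirical distribution of the states, does not depend on the order in which the states occur. The risk of a strategy ordinarily does. This paper determines how closely the goal can be approached by an *order-free* strategy, one whose total risk is the same for all rearrangements of any sequence of N states.

Sections 2 - 4 examine what the requirement forces. If N is unknown, it can exclude learning altogether (Theorem 1). If N is known, the min-max regret of order-free strategies in the worst game with m rows is of exact order $\min(N,\,mN^{1/2})$ (Theorem 2). In the worst game with n columns it is at least of order $\min(N,\,n^{1/4}N^{1/2})$ (Theorem 3).

Sections 5 - 8 construct, for every game with n columns, an order-free strategy with regret $O(n^{1/4}N^{1/2})$ (Theorem 4). It multiplies the past losses by random complex weights. Thus the familiar rate $(N\log n)^{1/2}$ is replaced, up to absolute constants, by

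$$\min\,(N,\ n^{1/4}N^{1/2}).$$

## §1. INTRODUCTION

Suppose that two people use the same rule on the same N decision problems but meet them in different orders. They are judged against the same standard, yet their expected losses will in general differ. Whoever schedules the problems therefore has some control over the result. The question considered here is whether that control can be removed completely, and at what cost.

Two kinds of strategy in [7] are free of it. The first consists of the power strategies, which ignore the past and have regret of order N. The second is the optimal strategy for matching m-sided pennies (Example 1 there), whose regret is the same on every sequence. The second might suggest that the property can always be had for nothing.

It turns out that the property can always be had with regret of order $N^{1/2}$, provided N is known. The cost appears in the dependence on the size of the game. Without restriction the worst-case orders are $(mN)^{1/2}$ for m states ([7], [11]) and $(N\log n)^{1/2}$ for n decisions [3]. The first becomes $mN^{1/2}$. The principal result is that the second becomes $n^{1/4}N^{1/2}$.

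The fourth root arises as follows. In the hard games, an order-free strategy must be an affine function of each past loss vector separately. A player who sees only his own loss of $\pm1$ is subject to the same restriction, and his min-max regret is of order $(nN)^{1/2}$ [2]. The restriction is, however, weaker than this suggests. On mean losses of size $\delta$ it makes the strategy behave like a polynomial of degree $N\delta^2$. A bounded polynomial needs degree $n^{1/2}$, but no more, to notice one good decision among n. Most of the work lies in turning such a polynomial into nonnegative probabilities.

Invariance under rearrangement is natural in Robbins' compound decision problem [13], where all decisions are made at once. In sequential problems it holds for the wealth of Cover's universal portfolio [5], and is attainable in binary prediction by his characterization of achievable scores [4]. It is also an axiom for market makers [1], whose prices are allowed to move during a trade. I know of no earlier treatment for general matrix games, or for prediction with expert advice.

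Several devices are borrowed. The identity (3.1) is a reflected, unnormalized form of Dewasurendra's count-deletion identity [6]. Theorem 3 uses the degree bound of Nisan and Szegedy [12]. Complex noise was used to cancel real noise by Stefanski [15]. Lemma 2 constructs a fast decreasing polynomial of the kind studied in [10]. The removal of a logarithm by using accurate approximations only sparingly follows an idea of Høyer, Mosca and de Wolf [9]; see also [14].

Only exact invariance is treated. Nothing is asserted about approximate invariance, or about the computational efficiency of the strategy of Theorem 4.

# PART I. CONSEQUENCES OF ORDER-FREE RISK

## §2. THE SEQUENCE GAME; ORDER-FREE STRATEGIES

The notation is that of [7]. Player II has an m by n loss matrix A with columns $A^j$, and $|B|$ is the largest difference within a row. A state is a basis vector $\epsilon$ of m-space. A mixed state is a probability vector x, and $xA$ will be called its *mean row*. A randomized move of II is a probability vector y on the columns, with risk vector $s=Ay$. For every real m-vector w, put $\phi(w)=\min_j wA^j$ and let $\sigma(w)$ be the first minimizing column. Expectation is denoted by $\mathcal E$, and $\mathbf 1$ is a vector of ones.

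A strategy specifies $y^k$ as a function of $\epsilon^1,\dots,\epsilon^{k-1}$. It is *weak* if it may depend on N, and *strong* otherwise. Write

$$E^k=\sum_{i\le k}\epsilon^i,\qquad R^k=\sum_{i\le k}\epsilon^is^i .$$

The *regret* is $R^N-\phi(E^N)$, the modified regret of [7]. A strategy is *order-free* for N plays if $R^N$ is a function of $E^N$. This is a condition on the risk, whereas the symmetric strategies of [7] are those whose moves are functions of $E^{k-1}$. Let $\bar D^N(A)$ be the infimum of the maximum regret over weak order-free strategies.

Adding a constant to a row affects neither the regret nor the property of being order-free. If the states are independent with distribution x, the concavity of $\phi$ gives

$$\text{maximum regret}\ \ge\ \sum_{k=1}^N\big[x\,\mathcal Es^k-\phi(x)\big]. \tag{2.1}$$

**LEMMA 1.** *Suppose that $x^0A=0$ for some mixed state $x^0$, and that II's strategy is order-free for N plays. If the states are independent with distributions $x^1,x^2,\dots$, then for $k\le N$ the vector $\mathcal Es^k$ depends on these distributions only through their mean rows.*

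PROOF. The distribution $x^N$ enters $\mathcal ER^N$ only through the term $x^NA\,\mathcal Ey^N$. Since $\mathcal ER^N$ is symmetric in $x^1,\dots,x^N$, it depends on each of them only through its mean row. Take $x^0$ at all plays after the k-th. At the k-th take first a state $\epsilon$ and then $x^0$. The two values of $\mathcal ER^N$ differ by $\epsilon\,\mathcal Es^k$, which proves the lemma.

The next result explains why only weak strategies are considered afterwards. Its hypothesis holds in Matching Pennies and in both of the games used below for lower bounds.

**THEOREM 1.** *Suppose that all columns are Bayes against a mixed state $x^0$ with positive coordinates. A strong strategy which is order-free for every N uses the same risk vector after every history. Unless A has a dominant column, its maximum regret is therefore of order N.*

PROOF. Subtract a constant from A so that $x^0A=0$. For a history $\eta$ of length k,

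$$\epsilon\,s^{k+1}(\eta)=R^{k+1}(\eta,\epsilon)-R^k(\eta),$$

so $s^{k+1}$ is symmetric in the past states. If $\epsilon'$ has distribution $x^0$, then

$$\mathcal E\,\epsilon\,s^{k+2}(\eta,\epsilon')=\mathcal E\big[R^{k+2}(\eta,\epsilon,\epsilon')-R^{k+1}(\eta,\epsilon')\big]=R^{k+1}(\eta,\epsilon)-R^k(\eta).$$

Thus $s^k$ is a bounded martingale under independent sampling from $x^0$. Its limit is invariant under finite permutations of the states, hence almost surely constant by the Hewitt-Savage zero-one law [8]. The martingale is then constant, and every finite history has positive probability. The last assertion follows on repeating a state at which the constant vector exceeds the row minimum.

## §3. GAMES WITH m ROWS

**THEOREM 2.** *Every game with m rows satisfies $\bar D^N\le m(N/2\pi)^{1/2}|B|$. For each $m\ge2$ there is a game with m rows and $|B|>0$ such that, for all N,*

$$\bar D^N\ge\tfrac1{48}\min(N,\,mN^{1/2})\,|B| .$$

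PROOF. For the upper bound, take the entries of A in $[0,|B|]$. Let $G_r$ be a sum of r independent standard exponential variables. For Lipschitz $\psi$,

$$\mathcal E\psi(c+G_1)-\psi(c)=\int_0^\infty\psi'(c+t)e^{-t}dt=\mathcal E\psi'(c+G_1).$$

Let $W(E)$ have independent coordinates distributed as $N-G_{N-E_i}$, and put $\Phi(E)=\mathcal E\phi(W(E))$. Since $\sigma$ is almost everywhere the gradient of $\phi$, it follows that

$$\Phi(E+\epsilon)-\Phi(E)=\epsilon\,\mathcal E\sigma(W(E))\qquad\text{if }\textstyle\sum E_i<N. \tag{3.1}$$

The strategy $s^k=\mathcal E\sigma(W(E^{k-1}))$ therefore has $R^N=\Phi(E^N)-\Phi(0)$ and is order-free. Since $\mathcal EW(E)=E$, concavity gives $\Phi(E^N)\le\phi(E^N)$. Also

$$-\Phi(0)\le m|B|\,\mathcal E(G_N-N)^+=m|B|\,\frac{N^{N+1}e^{-N}}{N!}\le m|B|\,(N/2\pi)^{1/2}.$$

The lower bound is Assouad's argument, strengthened by Lemma 1. Put $q=\lfloor m/2\rfloor$. Take rows $(i,\pm)$ for $i\le q$, repeating one if m is odd. Take a column for each $c\in\{-1,1\}^q$, with loss $\pm c_i$ in row $(i,\pm)$. Thus $|B|=2$. Let

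$$\delta=\min\big(1/(2q),\ 1/(4N^{1/2})\big).$$

For $b\in\{-1,1\}^q$, consider independent states with mean row $c\mapsto\delta\sum b_ic_i$. By Lemma 1 the expectation $f_i(b)$ of II's choice of $c_i$ at a given play is well defined.

To compare two vectors b which differ only at i, realize their mean rows as follows. Put mass $\delta$ on $(j,b_j)$ for each $j\ne i$. Divide the remaining mass $p\ge\frac12$ between $(i,+)$ and $(i,-)$ as $(p\pm b_i\delta)/2$. The Hellinger affinity of the two mixed states is

$$1-p+(p^2-\delta^2)^{1/2}\ge1-2\delta^2 .$$

The laws of the two histories therefore differ in total variation by at most $(4N\delta^2)^{1/2}\le\frac12$, and the two values of $f_i$ differ by at most 1.

The summand in (2.1) is $\delta\sum_i(1+b_if_i(b))$, and its average over b is at least $q\delta/2$. Hence the maximum regret is at least $\min(N/4,\ qN^{1/2}/8)$. Since $q\ge m/3$, the proof is complete.

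## §4. A LOWER BOUND FOR GAMES WITH n COLUMNS

The following result of Nisan and Szegedy [12] will be used. If a real polynomial in r variables is within $\frac13$ of 1 at the origin and within $\frac13$ of 0 at the other points of $\{0,1\}^r$, then its degree is at least $(r/6)^{1/2}$.

**THEOREM 3.** *For each $n\ge2$ there is a game with at most n columns and $|B|>0$ such that, for all N,*

$$\bar D^N\ge\tfrac1{96}\min(N,\,n^{1/4}N^{1/2})\,|B| .$$

PROOF. For $n<400$ the case $q=1$ of the preceding proof suffices, since it gives $N^{1/2}|B|/16$. For $n\ge400$ let the rows be all the vectors in $\{-1,1\}^n$, and fix an order-free strategy.

For $\mu\in[-1,1]^n$ let $p(\mu)$ be the probability that II uses column 1, averaged over the N plays, when the states are independent with mean row $\mu$. Here y is a linear function of s, so p is well defined by Lemma 1. Realizing $\mu$ by a row with independent entries shows that p is a polynomial.

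Fix $u\in[-1,1]^n$. For $-1\le z\le1$, realize $zu$ in another way, by mixing two mixed states with mean rows $u$ and $-u$ in the proportions $(1\pm z)/2$. This exhibits $p(zu)$ as an average over $k<N$ of polynomials

$$\sum_i\binom ki\Big(\frac{1+z}2\Big)^i\Big(\frac{1-z}2\Big)^{k-i}c_{ki},\qquad 0\le c_{ki}\le1 .$$

The identity persists for complex z, and so

$$|p(zu)|\le\Big(\frac{|1+z|+|1-z|}2\Big)^N\le(1+|z|^2)^{N/2}. \tag{4.1}$$

Put $\delta=\min\big(1,\ n^{1/4}/(4N^{1/2})\big)$. By (4.1) and Cauchy's estimate on $|z|=2\delta$, the homogeneous part of p of degree j is at most $2^{-j}e^{2N\delta^2}$ in modulus at $\delta u$. Discarding the parts of degree greater than $J=\lceil3N\delta^2+3\rceil$ therefore changes $p(\delta u)$ by at most $\frac16$, for every $u\in[-1,1]^n$.

Suppose that the maximum regret is at most $N\delta/12$. Take $u=-(\frac12,b)$ with $b\in\{0,1\}^{n-1}$. If $b=0$, column 1 is better than all the others by $\delta/2$. If $b\neq0$, it is worse than the best by $\delta/2$. By (2.1), $p(\delta u)\ge\frac56$ in the first case and $p(\delta u)\le\frac16$ in the second.

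The truncated polynomial, as a function of b, now satisfies the hypothesis of the degree bound. Hence

$$\big((n-1)/6\big)^{1/2}\le J\le\tfrac3{16}n^{1/2}+4,$$

which is false for $n\ge400$. The maximum regret thus exceeds $N\delta/12$, and since $|B|=2$ the theorem follows.

# PART II. ATTAINMENT OF THE FOURTH ROOT

## §5. COMPLEX WEIGHTS

Let $\xi=2e^{i\theta}$, where $\theta$ has density $(1+\cos\theta)/2\pi$ on $[-\pi,\pi]$. Then $\mathcal E\xi=1$ and $\mathcal E\xi^r=0$ for $r\ge2$. For an entire function f on $\mathbb C^n$ and a real vector g, Taylor's series gives

$$\mathcal Ef(z+\xi g)=f(z)+\partial_gf(z),$$

where $\partial_g=\sum g_j\partial_j$. With independent copies $\xi_i$, define

$$f[g^1,\dots,g^k]=\mathcal Ef\Big(\sum_{i\le k}\xi_ig^i\Big)=\prod_{i\le k}(1+\partial_{g^i})f\,(0).$$

This is symmetric in the $g^i$, and

$$f[g^1,\dots,g^{k+1}]-f[g^1,\dots,g^k]=\sum_jg^{k+1}_j\,(\partial_jf)[g^1,\dots,g^k]. \tag{5.1}$$

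If the numbers $(\partial_jf)[g^1,\dots,g^k]$ always form a probability vector, they define an order-free strategy for the gain vectors $g^i$. The potential of exponential weighting, $\log\sum e^{z_j}$, cannot serve as f, since it is not entire.

Two further properties will be needed. First, $\sum\xi_ig^i=\sum g^i+Z$, where $Z=\sum(\xi_i-1)g^i$ is bounded and has the same law as its conjugate. If $k\le N$ and all $|g^i_j|\le\gamma$, Hoeffding's inequality for the real and imaginary parts gives

$$\Pr(|Z_j|>t)\le4\exp\big(-t^2/(16N\gamma^2)\big). \tag{5.2}$$

Second, let $\pi_r\ge0$ be finitely many numbers with sum at most 1. Independently for each i, give $g^i$ the label r with probability $\pi_r$, and no label with the remaining probability. Then

$$f(z)=\prod_rf_r(\pi_rz)\quad\text{implies}\quad f[g^1,\dots,g^k]=\mathcal E\prod_rf_r[\text{the }g^i\text{ with label }r]. \tag{5.3}$$

Indeed, if $\partial^{(r)}$ differentiates $f_r$ alone, then $1+\partial_g$ acts on the product as $(1-\sum\pi_r)+\sum\pi_r(1+\partial_g^{(r)})$.

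## §6. A POLYNOMIAL AND A STEP FUNCTION

From now on C denotes a positive absolute constant, not always the same, and $d=\lceil16n^{1/2}\rceil$. For $t\ge0$ let $\Omega(t)$ be the set of complex v such that

$$|v-\bar v|\le\bar v^{7/8}t+t^4\qquad\text{for some real }\bar v\in[0,1].$$

The first lemma supplies a polynomial substitute for $1/(1+nv)$. Its essential feature is that the growth on $\Omega(t)$ is exponential in $dt^2$ rather than in $dt$.

**LEMMA 2.** *There is a real polynomial Q with $Q(-1/n)=1$ such that Q and the polynomial $h(v)=(1-Q(v))/(1+nv)$ satisfy*

$$|Q|\le\tfrac1{200}e^{Cdt^2},\qquad|h|\le Ce^{Cdt^2}\qquad\text{on }\Omega(t), \tag{6.1}$$

$$|h(v)|\le C(1+|v|^{1/2})^{22d}\qquad\text{for all }v. \tag{6.2}$$

PROOF. For $1\le i\le d$ let $k_i$ be the least odd integer not less than $6(d/i)^{2/3}$. Then $\sum k_i\le20d$. With $v=4\sin^2\theta$, the function

$$S(v)=\cos(2d\theta)\prod_{i=1}^d\frac{\sin k_i\theta}{k_i\sin\theta}$$

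is a real polynomial in v. Put $\beta=|\mathrm{Im}\,\theta|$. The i-th factor has modulus at most $e^{k_i\beta}\min\big(1,\ 2/(k_i|v|^{1/2})\big)$, and this minimum is at most $\frac13$ when $i\le d|v|^{3/4}$. Hence

$$|S(v)|\le3\exp\big(22d\beta-d\min(1,|v|)^{3/4}\big). \tag{6.3}$$

Let $v\in\Omega(t)$, take its square root with nonnegative real part, and put $\rho=|v^{1/2}-\bar v^{1/2}|$. Then $\rho\max(\rho,\bar v^{1/2})\le|v-\bar v|$, so that

$$\rho\le2\bar v^{3/8}t+2t^2 .$$

Also $\beta\le2\rho$. For $\rho\le\frac12$ this holds because arcsin has derivative less than 2 in modulus on the disc of radius $\frac34$. For $\rho>\frac12$ it follows from $\sinh\beta\le|\sin\theta|\le(1+\rho)/2$. Finally, $\min(1,|v|)^{3/4}\ge\bar v^{3/4}-2\rho$. The exponent in (6.3) is therefore at most

$$d\big(92\bar v^{3/8}t+92t^2-\bar v^{3/4}\big)\le Cdt^2 .$$

At $v=-1/n$ we may take $\theta$ purely imaginary, with $\beta\ge1/(4n^{1/2})$. Each factor of the product is then at least 1, so $S(-1/n)\ge\cosh8>600$. Thus $Q=S/S(-1/n)$ satisfies (6.1).

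Outside the disc $|1+nv|<1$, both bounds for h follow from $|h|\le1+|Q|$, using for (6.2) the inequality $e^\beta\le1+2\sinh\beta\le1+|v|^{1/2}$. The boundary of the disc lies in $\Omega((2/n)^{1/4})$, so $|h|\le C$ there. The maximum principle completes the proof.

Let $\kappa$ be the distribution function whose density is proportional to $\exp\big(1/(a(a+1))\big)$ on $(-1,0)$ and vanishes elsewhere. On that interval every derivative of $\kappa$ is a rational multiple of $\kappa'$, and $(a+1)^2\kappa'\le C\kappa$. Consequently, for $i\ge1$,

$$|\kappa^{(i)}|\le C_i\,\kappa^{7/8},\qquad|\kappa^{(i+1)}|\le C_i\,(\kappa')^{39/40}. \tag{6.4}$$

Put $\omega(a)=(1+|a|)^{-4}$.

**LEMMA 3.** *There are entire functions $\kappa_0,\kappa_1,\dots$, real on the real axis and with limits 0 and 1 at $-\infty$ and $+\infty$, having the following properties for real a and complex z. With $\psi_0=\kappa_0$ and $\psi_r=\kappa_r-\kappa_{r-1}$,*

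$$|\psi_r(a+z)|\le C2^{-32r}e^{2^r|z|},\qquad|\psi_r'(a+z)|\le C2^{-32r}e^{2^r|z|}\omega(a). \tag{6.5}$$

*If $|z|\le2^{-r}$, then*

$$|\kappa_r(a+z)-\kappa(a)|\le C\kappa(a)^{7/8}|z|+C2^{-32r}, \tag{6.6}$$

$$|\kappa_r'(a+z)-\kappa'(a)|\le C\kappa'(a)^{39/40}|z|+C2^{-32r}\omega(a). \tag{6.7}$$

PROOF. Let $\chi$ be smooth and even, equal to 1 on $[-\frac14,\frac14]$ and to 0 outside $[-\frac12,\frac12]$. Define $\kappa_r(-\infty)=0$ and

$$\kappa_r'(z)=\frac1{2\pi}\int e^{i\nu z}\chi(2^{-r}\nu)\,\widehat{\kappa'}(\nu)\,d\nu .$$

The transform $\widehat{\kappa'}$ and its derivatives decrease faster than every power. For $r\ge1$, the transform of $\psi_r'$ is supported in $2^{r-3}\le|\nu|\le2^{r-1}$. Estimating the integral directly, and after four integrations by parts against $e^{i\nu a}$, gives

$$|\psi_r^{(i)}(a+z)|\le C_i2^{-32r}e^{2^r|z|}\omega(a)\qquad(i\ge1,\ r\ge0).$$

This is the second bound in (6.5), and integration in a gives the first.

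Summation in r shows, for $i\ge1$ and $|z|\le2^{-r}$, that

$$|\kappa_r^{(i)}(a+z)|\le C_i\,\omega(a),\qquad|\kappa_r^{(i)}(a)-\kappa^{(i)}(a)|\le C_i2^{-32r}\omega(a).$$

For $i=0$ the same holds without $\omega$. Taylor's formula with remainder of order 32, together with (6.4), now gives (6.6) and (6.7).

## §7. AN ENTIRE FUNCTION WHICH DETECTS A NONNEGATIVE COORDINATE

**LEMMA 4.** *There are absolute constants $K\ge1$ and $n_0$ such that for $n\ge n_0$ there is an entire function F on $\mathbb C^n$ with the following property. Let Z be any bounded random vector with the same law as its conjugate and with*

$$\Pr(|Z_j|>t)\le4\exp(-Kn^{1/2}t^2)\qquad\text{for all }j\text{ and }t\ge0. \tag{7.1}$$

*Then $f(a)=\mathcal EF(a+Z)$ is real for $a\in\mathbb R^n$, and*

*(i) $0\le\partial_jf(a)\le C\omega(a_j)$;*

*(ii) $f(a+t\mathbf 1)$ tends to 0 as $t\to-\infty$ and to 1 as $t\to+\infty$;*

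*(iii) $f(a)\ge\frac13$ if some $a_j\ge0$;*

*(iv) $f(-t\mathbf 1)\le Ct^{-3}$ for $t\ge1$.*

PROOF. The model for F is the real function

$$F_*(a)=\frac{n\bar v}{1+n\bar v},\qquad\bar v=\frac1n\sum_i\kappa(a_i),$$

for which $\partial_jF_*=\kappa'(a_j)/(1+n\bar v)^2$. Throughout the proof n is large, and $o(1)$ refers to $n\to\infty$, uniformly in everything else.

*Construction.* Choose the integer L with $n^{1/5}\le2^L<2n^{1/5}$. Then

$$d4^{-L}\ge n^{1/10},\qquad4^L\le d. \tag{7.2}$$

Let T be the polynomial with $T(0)=0$ and $T'=nh^2$. On polynomials in $v_0,\dots,v_L$, let $\Pi_r$ delete the monomials whose degree in $v_r$ exceeds $j_r=\lceil d4^{-r}\rceil$. Put $\Pi_{>r}=\Pi_{r+1}\cdots\Pi_L$. With an absolute integer $r_0$ to be chosen below, define

$$F_1(z)=\Pi_{>r_0}\,T(v_0+\dots+v_L)\quad\text{evaluated at}\quad v_r=\frac1n\sum_i\psi_r(z_i).$$

Write $P=h(v_0+\dots+v_L)^2$. Then

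$$\partial_jF_1(z)=\sum_{r=0}^LP_r\,\psi_r'(z_j), \tag{7.3}$$

where $P_r$ is $\Pi_{>r_0}P$, with the limit $j_r$ lowered by one if $r>r_0$. The next estimates hold whether or not a limit is lowered.

*Effect of the deletions.* Evaluate at $a+z$ with a real. Put

$$\zeta=\max_i|z_i|,\qquad\|z\|=\Big(\frac1n\sum_i|z_i|^8\Big)^{1/8}\le\zeta,\qquad V_r=v_0+\dots+v_r .$$

It will be shown that

$$|P_r-P|\le n^{-5}e^{Cd\zeta^2}\ \text{ if }\zeta\le2^{-L},\qquad|P_r|\le e^{Cd\zeta^2}\ \text{ if }\zeta>2^{-L}. \tag{7.4}$$

If $\zeta\le2^{-r}$, then (6.6) and Hölder's inequality give

$$|V_r-\bar v|\le C\bar v^{7/8}\|z\|+C2^{-32r}. \tag{7.5}$$

Keep $v_0,\dots,v_r$ at their actual values, and let the later variables range over the discs $|v_p|\le2^{-16p}$. The sum of all the variables then stays in $\Omega(C(\zeta+2^{-4r}))$. By (6.1) and Cauchy's estimate, every coefficient of P as a polynomial in the variables $2^{16p}v_p$, $p>r$, has modulus at most

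$$C\exp(Cd\zeta^2+C_1d2^{-8r}), \tag{7.6}$$

where $C_1$ is absolute. Using (6.5), fix $r_0$ so large that for $p>r_0$ the actual values satisfy

$$|2^{16p}v_p|\le e^{2^p\zeta-3},\qquad\text{and also}\qquad C_12^{-8(p-1)}\le4^{-p}.$$

If $2^p\zeta\le1$, the powers of $|2^{16p}v_p|$ sum to at most 2, and those of exponent at least $j_p$ sum to at most $2e^{-2j_p}$. If $2^p\zeta>1$, those of exponent at most $j_p$ sum to at most $2\exp(j_p2^p\zeta)$. Since $j_p\le2d4^{-p}$,

$$\sum_{p:\ 2^p\zeta>1}j_p2^p\zeta\le4d\zeta^2 .$$

Hence, over any set of indices $p>r_0$, the moduli of the undeleted monomials in the variables $2^{16p}v_p$ sum to at most

$$2^Le^{4d\zeta^2}. \tag{7.7}$$

Suppose first that $\zeta\le2^{-r_0}$, and let q be the largest integer in $[r_0,L]$ with $\zeta\le2^{-q}$. Then

$$\Pi_{>r_0}P=\Pi_{>q}P+\sum_{r=r_0+1}^q(\Pi_r-1)\Pi_{>r}P .$$

Apply (7.6) with $r-1$ in place of r, and then (7.7). The r-th summand has modulus at most

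$$C2^L\exp(Cd\zeta^2+d4^{-r}-2j_r)\le C2^L\exp(Cd\zeta^2-n^{1/10}).$$

The whole sum is therefore at most $n^{-5}e^{Cd\zeta^2}$. For $q=L$ this is the first part of (7.4). For $q<L$ we have $2^{-q}<2\zeta$, so (7.6) and (7.7) give $|\Pi_{>q}P|\le C2^Le^{Cd\zeta^2}$. The factor $C2^L$ may be absorbed in the exponential, because $d\zeta^2\ge n^{1/10}$ by (7.2).

If instead $\zeta>2^{-r_0}$, then $|V_{r_0}|\le Ce^{C\zeta}$ by (6.5). By (6.2) and Cauchy's estimate, the coefficients of P in the variables $2^{16p}v_p$, $p>r_0$, are at most $e^{Cd(1+\zeta)}\le e^{C'd\zeta^2}$ in modulus, with $C'$ absolute. Another use of (7.7) finishes the proof of (7.4).

*Expectations.* Now take $z=Z$, and let $\Gamma$ be the event $\zeta\le2^{-L}$. Outside $\Gamma$, (7.2) gives $2^L\zeta\le d\zeta^2$. By (7.3), (7.4) and (6.5),

$$\big|\partial_jF_1(a+Z)-1_\Gamma\,h(V_L)^2\kappa_L'(a_j+Z_j)\big|\le C\omega(a_j)\,(n^{-5}+1_{\Gamma^c})\,e^{C_2d\zeta^2}, \tag{7.8}$$

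with $C_2\ge1$ absolute. No constant so far depends on K. For K large, (7.1) gives

$$\mathcal Ee^{2C_2d\zeta^2}\le\sum_i\mathcal Ee^{2C_2d|Z_i|^2}\le5n .$$

Since $d\zeta^2\ge n^{1/10}$ outside $\Gamma$, it follows that $\Pr(\Gamma^c)=o(1)$ and that the right side of (7.8) has expectation at most $Cn^{-4}\omega(a_j)$.

On $\Gamma$ we have $\zeta\le n^{-1/5}$. By (7.5),

$$|nV_L-n\bar v|\le C(n\bar v)^{7/8}n^{1/8-1/5}+Cn^{-5}=o(1)\,(1+n\bar v).$$

By (6.7), distinguishing whether or not $\kappa'(a_j)\ge n^{-4}$,

$$|\kappa_L'(a_j+Z_j)-\kappa'(a_j)|\le o(1)\,\kappa'(a_j)+Cn^{-4}\omega(a_j).$$

Therefore, on $\Gamma$,

$$h(V_L)^2\kappa_L'(a_j+Z_j)=(1-Q(V_L))^2\big[(1+o(1))\,\partial_jF_*(a)+O(n^{-4}\omega(a_j))\big].$$

By (7.5) and (6.1), $|Q(V_L)|\le Y/100$ on $\Gamma$, where $Y=\exp(Cd\|Z\|^2)$. For integers $p\ge1$, Jensen's inequality and (7.1) give

$$\mathcal E\|Z\|^{2p}\le\max_i\big(\mathcal E|Z_i|^{8p}\big)^{1/4}\le\big(Cp/(Kn^{1/2})\big)^p .$$

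Summing the exponential series shows that $\mathcal EY^2\le2$ for K large; fix such a K. Then $\mathcal E\,1_\Gamma|(1-Q(V_L))^2-1|\le\frac1{20}$. Collecting the estimates,

$$\big|\mathcal E\partial_jF_1(a+Z)-\partial_jF_*(a)\big|\le\tfrac1{10}\partial_jF_*(a)+Cn^{-4}\omega(a_j). \tag{7.9}$$

*Correction and normalization.* Define the entire function $\lambda$ by $\lambda(-\infty)=0$ and $\lambda'(z)=(z-\sin z)^2z^{-6}$. On the real axis $\lambda'$ lies between two positive multiples of $\omega$, and $|\lambda''(a+z)|\le Ce^{3|z|}\omega(a)$. By (7.1), $\mathcal E\lambda'(a_j+Z_j)=(1+o(1))\lambda'(a_j)$. Put

$$F_2(z)=F_1(z)+n^{-3}\sum_i\lambda(z_i).$$

This function is real on $\mathbb R^n$, so its expectations are real by the symmetry of Z. From (7.9),

$$0.9\,\partial_jF_*(a)\le\mathcal E\partial_jF_2(a+Z)\le1.1\,\partial_jF_*(a)+Cn^{-3}\omega(a_j). \tag{7.10}$$

Along $a+Z+t\mathbf 1$, the vector $(v_0,\dots,v_L)$ tends to 0 as $t\to-\infty$ and to $(1,0,\dots,0)$ as $t\to+\infty$, uniformly for bounded Z. So $F_2$ tends to 0 and to a constant $\Lambda$ which depends on neither a nor Z. Summing (7.10) over j and integrating along this line gives $0.45\le\Lambda\le1.2$.

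Take $F=F_2/\Lambda$. Properties (i) and (ii) are now established. The same integration gives (iii), since $F_*(a)\ge\frac12$ when some $a_j\ge0$. It also gives (iv), since $F_*(-t\mathbf 1)=0$ for $t\ge1$. The proof of the lemma is complete.

## §8. THE STRATEGY AND ITS REGRET

By Lemma 4, $1-f(a-t\mathbf 1)$ is the distribution function of a random threshold which exceeds $\max_j a_j$ with probability at least $\frac13$. It may otherwise fall far short. The strategy therefore uses the largest of several thresholds, formed on successively coarser scales.

**THEOREM 4.** *There is an absolute constant C such that, for every N, every game with n columns has an order-free strategy with*

$$R^N-\phi(E^N)\le C\,n^{1/4}N^{1/2}|B|$$

*for all sequences of states.*

PROOF. Normalize so that the entries of A lie in $[0,1]$ and $|B|=1$. By repeating columns, assume $n\ge n_0$. Put

$$\gamma=(16Kn^{1/2}N)^{-1/2},\qquad g^k=-\gamma\,\epsilon^kA,\qquad\pi_r=\tfrac16\big(\tfrac56\big)^r .$$

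With an integer J to be chosen below, define for real t

$$H_t(z)=\prod_{r=0}^J\Big[1-F\big(\pi_rz-(\pi_rt+\pi_r^{-1})\mathbf 1\big)\Big].$$

The strategy is

$$y_j^{k+1}=-\int_{-\infty}^\infty(\partial_jH_t)[g^1,\dots,g^k]\,dt. \tag{8.1}$$

*The moves are probability vectors.* Label $g^1,\dots,g^k$ as in (5.3), and let $a^r$ be the sum of those with label r. By (5.2) and the choice of $\gamma$, the corresponding sum of the $(\xi_i-1)g^i$ satisfies (7.1). Let $f_r$ be the function which Lemma 4 associates with it. Then, with expectation over the labels,

$$H_t[g^1,\dots,g^k]=\mathcal E\prod_{r=0}^J\Big[1-f_r\big(a^r-(\pi_rt+\pi_r^{-1})\mathbf 1\big)\Big]. \tag{8.2}$$

By (i) and (ii), the r-th factor is the distribution function of a variable $t_r$ with finite mean. Taking these variables independent given the labels, (8.2) is the distribution function of $\max_rt_r$. Denote its mean by $M_k$.

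Apply (5.3) to each term in the derivative of the product $H_t$. By (i), this gives $-(\partial_jH_t)[g^1,\dots,g^k]\ge0$. The sum of these quantities over j is the derivative of (8.2) in t. Hence (8.1) is a probability vector.

*The risk is order-free.* Integrating (5.1) in t gives $M_{k+1}-M_k=g^{k+1}y^{k+1}$. Thus

$$-\gamma R^N=M_N-M_0, \tag{8.3}$$

and $M_N$ is symmetric in the states.

*The regret.* By (iv) with $Z=0$,

$$M_0\le\int_0^\infty\big(1-H_t(0)\big)dt\le C\sum_r\int_0^\infty(\pi_rt+\pi_r^{-1})^{-3}dt\le C\sum_r\pi_r\le C .$$

For $M_N$, put $a=\sum_{k\le N}g^k$ and choose j maximizing $a_j$, so that $a_j=-\gamma\phi(E^N)$. Let

$$c_r=a_j^r/\pi_r-\pi_r^{-2}.$$

The variable $a_j^r/\pi_r$ has mean $a_j$ and variance at most $N\gamma^2/\pi_r\le1/\pi_r$. Hence $\mathcal E|a_j-c_r|\le2\pi_r^{-2}$.

Given the labels, (iii) shows that each of the independent events $t_r>c_r$ has probability at least $\frac13$. Use the first $r\ge1$ for which this event occurs, and use $t_0$ if there is none. This gives

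$$a_j-M_N\le\sum_{r=1}^J\big(\tfrac23\big)^{r-1}2\pi_r^{-2}+\big(\tfrac23\big)^J\,\mathcal E|a_j-t_0| .$$

The sum is bounded by an absolute constant, since $\frac23\big(\frac65\big)^2<1$. The law of $t_0$ does not depend on J, and by (i) the last expectation has a bound depending only on n and N. Choose J so that the last term is at most 1.

Then $M_N-M_0\ge a_j-C$, and (8.3) gives $R^N-\phi(E^N)\le C/\gamma$. This completes the proof.

The strategy uses only n, N and the normalized rows which have occurred. It therefore applies without change to n experts with arbitrary losses in $[0,1]$.

Since a power strategy is order-free and has regret at most $N|B|$, Theorems 3 and 4 combine to give, for all $n\ge2$ and $N\ge1$,

$$\tfrac1{96}\min(N,\,n^{1/4}N^{1/2})\ \le\ \sup_A\frac{\bar D^N(A)}{|B|}\ \le\ C\min(N,\,n^{1/4}N^{1/2}),$$

the supremum being over games with at most n columns and $|B|>0$.
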